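# Online Learning in Partially Adversarial MDPs with Few Surprises

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic MDPs with adversarial losses and bandit feedback, in which an adversary controls the transitions at $\Lambda$ of the $H$ steps. Known regret bounds for this model are vacuous until the number of episodes $K$ is exponential in $\Lambda$. We ask whether this remains necessary when the adversary rarely *surprises* the benchmark policy, for example because it can only drop a packet. Suppose that some fixed predictor of the next state errs on at most $D\ge1$ adversarial steps per episode, on average, along the benchmark's trajectory. We show that for $\epsilon\ge D/\Lambda$, regret $\epsilon HK$ is achievable after $\mathrm{poly}(H)\exp\big(\tilde O(\Lambda^{3/4}(D/\epsilon)^{1/4})\big)$ episodes. The benchmark and the predictor are unknown and may depend on the history, and the adversary is unrestricted. Known hard instances require $2^{\Omega(\Lambda)}$ episodes when $\epsilon$ is a small multiple of $D/\Lambda$. Up to logarithmic factors, $D/\Lambda$ is therefore the accuracy at which learning turns from subexponential to exponential.

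## 1 Introduction

Online learning in MDPs is well understood when the losses are adversarial and the transitions are fixed [1, 2]. Adversarial transitions are much harder: under bandit feedback they force regret exponential in the horizon [3, 4]. Schlisselberg, Lancewicki and Mansour [5] proposed an intermediate model, motivated by systems with a few weak points, such as vulnerable routers. Only $\Lambda$ steps have adversarial transitions. Using *conditioned occupancy measures* (COMs), they obtain regret with leading term $\tilde O(HS^{\Lambda}\sqrt{KSA^{\Lambda+1}})$ for $S$ states and $A$ actions, and better bounds when the steps are consecutive. All of these bounds are trivial for $K\le A^\Lambda$, as they must be in the worst case.

The worst case, however, looks little like a faulty router. The hard instance relabels the states at random at every step, so even the best policy cannot anticipate its next state. A packet usually arrives where it was sent, and it can be lost only once. This suggests a question.

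> Are exponentially many episodes still needed to compete with a policy that the adversary rarely surprises?

At high accuracy they are. An instance of Kwon et al. [6] only ever drops the learner into a sink, yet it takes about $A^\Lambda$ episodes to solve. Its best policy, however, gains only a $1/\Lambda$ fraction of the loss range. We prove that no such instance can hide a much larger gain.

**Our contributions:**

**Subexponential learning.** Let $D(\pi)$ be the average number of adversarial transitions per episode that the best fixed predictor gets wrong under policy $\pi$. In Section 4 we give, for each $\epsilon\in[1/\Lambda,1]$, an algorithm whose regret against every history-dependent $\pi$ is at most
$$\epsilon\,(1+D(\pi))\,HK+\mathrm{poly}(H)\exp\big(\tilde O(\Lambda^{3/4}\epsilon^{-1/4})\big)\sqrt K .$$
This holds in the model of [5], with an oblivious adversary and unknown stationary transitions. To our knowledge it is new even when every step is adversarial.

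**Dropping adversaries.** If the adversary can only send the learner to a sink, then $\mathrm{poly}(H)\exp(\tilde O(\Lambda^{3/4}\epsilon^{-1/4}))$ episodes suffice for regret $\epsilon HK$ against *all* history-dependent policies.

**The threshold.** In Section 5 we adapt known instances to show that $A^{\Omega(\min\{\Lambda,D/\epsilon\})}$ episodes are necessary. The two bounds locate the onset of exponential hardness up to logarithmic factors. They do not match at coarser accuracies.

### 1.1 Related Work

The closest work is [5], whose model and COM factorization we use. Wang et al. [4] determine the worst-case history-dependent regret when all steps are adversarial. Neither guarantee improves for a predictable benchmark. The corruption bound of Jin et al. [7] charges the total deviation from one fixed transition function, and a dropping adversary can make that deviation $\Omega(\Lambda K)$. For latent MDPs with $N$ randomly drawn components, Kwon et al. [8] give a sample complexity exponential in $N$. Our bound for $N$ deterministic components (Corollary 4.2) is incomparable: it depends only on $\log N$, but is stretched-exponential in $\Lambda$.

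Our proof borrows several ideas. Exploring with policies spliced at checkpoints appears in [8]. Choosing an exploration policy and an estimator by minimax follows [9, 10]. Lemma A.1 is an entropy-decrement argument in the style of [11]. Lemma A.3 is a weighted form of Carleman's formula, and analytic continuation plays a similar role in population recovery [12]. Diakonikolas, Kane and Ren [13] combine conditioning on guessed examples with low-degree approximation to learn disjunctions from fully observed examples. The number of wrong guesses is used as a complexity parameter for quantum query algorithms in [14].

## 2 Preliminaries

We consider episodic MDPs with state set $\mathcal S$ of size $S\ge2$, $A\ge2$ actions, horizon $H$ and a fixed initial state.

**Learner-environment interaction.** The adversary fixes in advance transition functions $p^k$ and losses $\ell_h^k(s,a)\in[0,1]$ for $k\in[K]$. In episode $k$ the learner plays a history-dependent policy $\pi^k$. It observes only its trajectory and the losses along it.

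**Partially adversarial dynamics.** The learner knows a set $\mathbf\Lambda\subseteq[H-1]$ of $\Lambda\ge1$ adversarial steps. At every other step, $p_h^k=p_h$ for an unknown $p_h$.

The adversary is *dropping* if there are a known absorbing state $\bot$ and unknown fixed kernels $p_h$, $h\in\mathbf\Lambda$, such that each $p_h^k(\cdot\mid s,a)$ is a mixture of $p_h(\cdot\mid s,a)$ and the point mass at $\bot$. The mixing weights are arbitrary, and $p_h(\bot\mid s,a)=0$ for $s\ne\bot$.

**Regret.** Let $V_k^\pi$ be the expected total loss of $\pi$ in episode $k$, and let
$$\mathcal R_K(\pi)=\mathbb E\sum_{k}V_k^{\pi^k}-\sum_kV_k^\pi .$$

**Surprises.** A *predictor* $\phi$ maps each history $(s_1,a_1,\dots,s_h,a_h)$ with $h\in\mathbf\Lambda$ to a state. The same predictor is used in all episodes. Define
$$D(\pi)=\min_\phi\frac1K\sum_{k}\mathbb E_{\pi,p^k}\big|\{h\in\mathbf\Lambda:\ s_{h+1}\ne\phi(s_1,a_1,\dots,s_h,a_h)\}\big| .$$

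**Episode complexity.** Let $K^*(\epsilon,D)$ be the least $K_0$ such that, for each $K\ge K_0$, some learner guarantees $\mathcal R_K(\pi)\le\epsilon HK$ on every instance and for every $\pi$ with $D(\pi)\le D$. Define $K^*_{\rm drop}(\epsilon)$ in the same way for dropping adversaries and all $\pi$.

**Additional notations.** Products of functions are pointwise. Constants in $O(\cdot)$ are universal. In our results, $\tilde O$ hides powers of $\iota=\ln(4SA\Lambda/\epsilon)$.

## 3 The challenge of few surprises

Consider a dropping adversary and a single state besides $\bot$. A policy is an action sequence, and it survives if none of its $\Lambda$ actions is blocked. There is at most one surprise per episode, but there are still $A^\Lambda$ sequences, so importance weighting gains nothing.

Charging each blocked action separately overcounts, since a sequence blocked ten times loses only one packet. Inclusion-exclusion would correct this, but the learner cannot test a chosen set of steps. It must also survive the steps in between, and the adversary can make that exponentially unlikely.

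We therefore settle for an estimator that is nearly optimistic for every policy and accurate only for the current one. In this section the stationary transitions are known. Fix $G=\lceil4/\epsilon\rceil$.

**Offsets and tables.** We fold the predictor into the policy. An extended action is $\mathbf a=(a,\hat s)$, where the guess $\hat s$ does not affect the real environment. Identify $\mathcal S$ with $\mathbb Z_S$ and call $o_t=s_{t+1}-\hat s_t$ the *offset* at step $t\in\mathbf\Lambda$. A surprise is a nonzero offset.

A *table* $x$ assigns an offset $x_t(s,\mathbf a)$ to every $t\in\mathbf\Lambda$, $s$ and $\mathbf a$. Drawing one successor from each $p_t^k(\cdot\mid s,a)$ in advance represents episode $k$ by a random table $x^k$, independent of the learner's past.

**Records.** Given a trajectory and a target step $h$, its *record* $\omega$ consists of:

- the step $h$;
- the triples $(s_t,\mathbf a_t,o_t)$ for adversarial steps $t<h$;
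- the final pair $(s_h,a_h)$.

If $G$ nonzero offsets occur, we *cut* the record immediately after the $G$-th and omit the final pair. Let $g(\omega)\le G$ count the nonzero offsets. The set $\Omega$ of all formal records has size at most $H(S^3A)^{\Lambda+1}$.

**Conditioned occupancy measure.** The *pattern* of a record is its target step together with its offset sequence. Forcing these offsets gives an ordinary MDP. Let $\mu^\pi(\omega)$ be $1/H$ times the probability that $\pi$ produces $\omega$ in this forced MDP, and let
$$\varrho_x(\omega)=\prod_t\mathbf 1\{x_t(s_t,\mathbf a_t)=o_t\}.$$
As in [5], the trajectory probabilities factor. Under table $x$ and a uniform target step, the record has law $\mu^\pi\varrho_x$.

Let $\Delta$ be the convex hull of the COMs of deterministic history-dependent policies. We play a point of $\Delta$ by sampling one such policy. For all $\mu\in\Delta$ and all $x$,
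$$\langle\mu,\varrho_x\rangle=1,\qquad \sum_\omega\mu(\omega)(S\Lambda)^{-g(\omega)}\le e. \tag{1}$$
The inequality holds because each pattern has mass $1/H$, and each $h$ has at most $\binom\Lambda gS^g$ patterns with $g$ surprises. In particular, all points of $\Delta$ have the same total mass $Z\le e(S\Lambda)^G$.

The following lemma, proved in Appendix A, is our main tool.

**Lemma 3.1.** There is $M=H^2\exp\big(O(\iota^3(\Lambda^{3/4}G^{1/4}+G))\big)$ with the following property. For every $\mu\in\Delta$ there are $\psi\in\Delta$ and $\Gamma\in\mathbb R^{\Omega\times\Omega}$ such that, for every table $x$ and every $f:\Omega\to[0,2]$:

(a) $|\Gamma(\omega,\omega')|\le M\psi(\omega')$, and $\Gamma(\omega,\omega')=0$ unless $\omega$ and $\omega'$ have the same $h$, $g$ and final pair;

(b) $\langle\mu',f\cdot(\Gamma\varrho_x-\varrho_x)\rangle\le\frac1G\langle\mu',(1+g)\varrho_x\rangle$ for all $\mu'\in\Delta$;

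(c) $\langle\mu,f\cdot(\varrho_x-\Gamma\varrho_x)\rangle\le\frac1G\langle\mu,(1+g)\varrho_x\rangle$.

## 4 Regret Against Predictable Policies

We charge a small penalty for each surprise. The cost of a record in episode $k$ is $f_k(\omega)=\ell_h^k(s_h,a_h)+g(\omega)/G$ if it is uncut, and $f_k(\omega)=2$ if it is cut.

**Algorithm 1.** Set $\gamma=\sqrt{\ln|\Omega|/K}\,/(2GM)$. For $k=1,\dots,K$:

1. Compute $\mu^k=\arg\min_{\mu\in\Delta}\ \gamma\sum_{i<k}\langle\mu,\hat L^i\rangle+\sum_\omega\mu(\omega)\ln\mu(\omega)$.
2. Find $(\psi,\Gamma)$ for $\mu^k$ as in Lemma 3.1. This is a finite linear feasibility problem.
3. With probability $1-1/G$, play $\mu^k$ and set $\hat L^k=0$.
4. Otherwise play $\psi$, draw a uniform target step, and let $\omega'$ be the observed record. With the convention $0/0=0$, set
$$\hat L^k(\omega)=G\,f_k(\omega')\,\Gamma(\omega,\omega')/\psi(\omega').$$

When the stationary transitions are unknown, we run this algorithm on an optimistic empirical model, as described in Appendix B.2.

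**Theorem 4.1.** For every $\epsilon\in(0,1]$, the resulting algorithm satisfies, simultaneously for all history-dependent $\pi$,
$$\mathcal R_K(\pi)\le\epsilon\,(1+D(\pi))\,HK+H^8\exp\Big(O\big(\iota^3(\Lambda^{3/4}\epsilon^{-1/4}+\epsilon^{-1})\big)\Big)\sqrt K .$$

**Proof sketch:** By (a), $\hat L^k$ is bounded by $2GM$ and has mean $f_k\cdot\Gamma\varrho_{x^k}$. By (b), it barely overcharges a predictable benchmark. By (c), it barely undercharges the learner, and the penalty in $f_k$ absorbs the part of this error that grows with the learner's own surprises. The full argument is in Appendix B.

To prove Lemma 3.1, we split the episode into blocks and proceed in three steps.

*Cells.* We partition the records into subexponentially many cells. When a record occurs, most blocks drawn independently from its cell would also have been feasible.

*Stitching.* Records in a cell share their states at block boundaries, so one policy can imitate these independent draws.

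*Extrapolation.* Consider a hybrid that copies each block from the target record with probability $\theta$, and otherwise draws it from the cell. We can estimate its probability of being feasible near $\theta=0$. We want this probability near $\theta=1$, and we obtain it by analytic continuation. ∎

**Corollary 4.2.**

1. If $D\ge1$ and $D/\Lambda\le\epsilon\le1$, then $K^*(\epsilon,D)\le H^{14}\exp\big(O(\iota^3\Lambda^{3/4}(D/\epsilon)^{1/4})\big)$.
2. For $1/\Lambda\le\epsilon\le1$, the same bound with $D=1$ holds for $K^*_{\rm drop}(\epsilon)$.
3. Suppose that $(p_h^k)_{h\in\mathbf\Lambda}$ is deterministic and takes at most $N$ unknown values as $k$ varies. Then $D(\pi)\le\log_2N$ for every $\pi$.

*Proof.* For part 1, apply Theorem 4.1 with $\epsilon/(4D)$.

For part 2, split each adversarial step in two. The first half is adversarial and moves from $(s,a)$ to a new state $[s,a]$ or to $\bot$. The second half is stationary, has no loss, and leaves $[s,a]$ according to $p_h(\cdot\mid s,a)$. The learner can simulate this MDP, which has at most $S(A+1)$ states and horizon at most $2H$. Predicting $[s,a]$ before a drop and $\bot$ after it makes at most one error. Apply Theorem 4.1 with $\epsilon/8$.

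For part 3, predict by a plurality vote of the values consistent with the history. Each error eliminates at least half of them. ∎

## 5 Lower Bounds

The first instance behind the next theorem is the hidden combination lock of [3, 5], used in a fraction of the episodes. The second is the construction of [6]. Appendix C verifies both.

**Theorem 5.1.** Let $\mathbf\Lambda=[\Lambda]$, $H\ge2\Lambda$, $1\le D\le\Lambda$ and $\epsilon\le1/18$. Then
$$K^*(\epsilon,D)\ge\tfrac12A^{t},\qquad t=\min\{\Lambda,\lfloor D/(9\epsilon)\rfloor\}.$$
The same bound with $D=1$ holds for $K^*_{\rm drop}(\epsilon)$.

Together with Corollary 4.2, this gives the threshold.

**Corollary 5.2.** In the setting of Theorem 5.1, let $S$, $A$ and $H$ be at most polynomial in $\Lambda$. Then
$$K^*(\epsilon,D)\ge2^{\Omega(\Lambda)}\ \text{ if }\ \epsilon\le \frac D\Lambda,\qquad K^*(\epsilon,D)\le2^{o(\Lambda)}\ \text{ if }\ \epsilon\ge\frac D\Lambda\ln^{13}\Lambda .$$
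The same holds for $K^*_{\rm drop}(\epsilon)$ with $D=1$.

## 6 Discussion

**The exponent above the threshold.** We have not determined the complexity at coarse accuracies. Its logarithm lies between $\Omega(D/\epsilon)$ and $\tilde O(\Lambda^{3/4}(D/\epsilon)^{1/4})+O(\ln H)$. In particular, we do not know whether polynomially many episodes suffice against a dropping adversary at constant accuracy.

**Computational considerations.** Our result is statistical. Algorithm 1 optimizes over exponentially many records, and we make no claim of efficiency.

## A Proof of Lemma 3.1

### A.1 General definitions

Choose a sufficiently large universal constant $c_1$, and then a sufficiently large $c_2$. Set
$$m=\lceil(\Lambda/G)^{1/4}\rceil,\quad d=\lceil c_2Gm^2\iota^2\rceil,\quad n=dm,\quad \eta=\frac1{c_1Gm\iota},\quad\delta=\frac1{12G}.$$
Then $nm\ge\Lambda$, $n\ge Gm$, $\ln(n/\delta)=O(\iota)$ and $n=O(\iota^2(\Lambda^{3/4}G^{1/4}+G))$. It suffices to obtain $M=H^2e^{O(n\iota)}$.

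**Blocks.** Split $[H]$ into $\lceil\Lambda/m\rceil\le n$ intervals, each with at most $m$ adversarial steps. Every interval but the first starts at an adversarial step. A record ending in block $J$ therefore specifies the entry states of blocks $1,\dots,J$.

Write $\omega=(\omega_1,\dots,\omega_J)$. The *content* $\omega_j$ lists the triples in block $j$. These are followed by the entry state of the next block if $j<J$, and by the final pair, if any, when $j=J$. Each block has at most $U=e^{O(m\iota)}$ possible contents. With the obvious notation, $\varrho_x(\omega)=\prod_j\varrho_x(\omega_j)$.

**Skeletons.** Block $j$ is *free* in $\omega$ if $j<J$ and all its offsets are zero. The *skeleton* of $\omega$ specifies $h$, $J$, the entry states, the set of free blocks, and the contents of the other blocks. At most $G$ blocks are not free, so there are at most $Hn(2S)^nU^G=He^{O(n\iota)}$ skeletons. The records with a given skeleton form a product set over the blocks. They share their pattern and final pair.

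**Rare contents.** A *block policy* uses only the history within its block. Call a zero-offset content *rare* if every block policy produces it with probability less than $\beta=\delta/(nU)$, starting from its entry state with offsets forced to zero.

Given the past, any policy acts in a block as a block policy. Replacing the forced offsets by a table multiplies the probability of a content by $0$ or $1$. A union bound gives, for all $\mu\in\Delta$ and all $x$,
$$\Pr_{\omega\sim\mu\varrho_x}[\text{some free block of }\omega\text{ has a rare content}]\le nU\beta=\delta. \tag{2}$$

### A.2 Cells

Fix $\mu\in\Delta$ and a distribution $\xi$ on tables. Draw $(x,\omega)$ with law $\xi(x)\mu(\omega)\varrho_x(\omega)$, and let $\nu\le\mu$ be the law of $\omega$. For a subset $C$ of a skeleton, let $\nu^C=\nu(\cdot\mid C)$, with block marginals $\nu^C_j$.

**Lemma A.1.** There is $q=H^{-1}e^{-O(n\iota)}$, not depending on $\mu$ or $\xi$, for which the following holds. Some random partition of the support of $\nu$, independent of $(x,\omega)$ and refining the skeletons, satisfies
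$$\Pr[\nu(C)<q]\le\delta,\qquad \mathbb E[R]\le2m\iota\,\mathbb E[1+g(\omega)].$$
Here $C$ is the cell of $\omega$, and $R=\sum_{j\text{ free}}\big(1-\langle\nu_j^C,\varrho_x\rangle\big)$.

*Proof.* Draw an independent array of tables $X_{i,l}\sim\xi$ for $i\le n+1$ and $l\ge1$. Let $I_i(\omega)$ be the first $l$ with $\varrho_{X_{i,l}}(\omega)=1$, and put $x^{(i)}=X_{i,I_i(\omega)}$. Given $\omega$, the tables $x^{(i)}$ are independent, and each has the conditional law of $x$.

Condition on a skeleton with $g$ surprises. Let $Y_r$ consist of the first $r$ rows of the array and the indices $I_1(\omega),\dots,I_r(\omega)$. Let $R_r$ be the value of $R$ when the skeleton is partitioned by these $r$ indices. The law of $\omega$ given $Y_r$ is exactly $\nu^C$ for this partition. Define the sum of conditional entropies
$$\Psi_r=\sum_{j\text{ free}}\mathrm{Ent}(\omega_j\mid Y_r),\qquad 0\le\Psi_r\le\Lambda\ln(S^2A)\le2\Lambda\iota .$$

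Given $(Y_r,x^{(r+1)})$, the content $\omega_j$ lies in $\{\varrho_{x^{(r+1)}}=1\}$. Its conditional law thus has KL divergence from $\nu_j^C$ at least
$$-\ln\langle\nu_j^C,\varrho_{x^{(r+1)}}\rangle\ge1-\langle\nu_j^C,\varrho_{x^{(r+1)}}\rangle .$$
The table $x^{(r+1)}$ is a function of $Y_{r+1}$, and $(\omega,Y_r,x^{(r+1)})$ has the same law as $(\omega,Y_r,x)$. Hence
$$\Psi_r-\Psi_{r+1}\ge\sum_{j\text{ free}}\mathrm I(\omega_j;x^{(r+1)}\mid Y_r)\ge\mathbb E[R_r],$$
where $\mathrm I$ is mutual information. By telescoping, some $r\le n/(1+g)$ has $\mathbb E[R_r]\le2\Lambda\iota(1+g)/n\le2m\iota(1+g)$. Use this $r$ for this skeleton.

Now remove the conditioning. Given $\omega$, the index $I_i$ is geometric with mean $\mu(\omega)/\nu(\omega)$. By (1), $\mathbb E[I_i(S\Lambda)^{-g}]\le e$. So with probability at least $1-\delta/2$, all of $I_1,\dots,I_n$ are at most $(2en/\delta)(S\Lambda)^g=e^{O((1+g)\iota)}$.

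Each skeleton uses at most $n/(1+g)$ indices. Thus at most $N_0=He^{O(n\iota)}$ cells have indices in this range. Those among them of mass below $q=\delta/(2N_0)$ have total mass at most $\delta/2$. ∎

### A.3 Stitching

**Lemma A.2.** Let $\nu$ be a distribution on one skeleton, with $\nu\le e^BH\mu$ for some $\mu\in\Delta$. There are distributions $y_j\le2\nu_j$ and a point $\psi\in\Delta$ with the following property. If $\lambda$ is obtained from $\bigotimes_jy_j$ by replacing at most $d$ free factors with point masses at non-rare contents, then
$$\lambda\le e^{2B+O(n\iota)}H\psi .$$

*Proof.* Work in the forced MDP of the skeleton's pattern, up to the end of the record. Let $P$ be the trajectory law when $\mu$ is played, so that the record has law $H\mu$. Reweight $P$ by $\nu(\omega)/(H\mu(\omega))$ to obtain a law $Q$. Then $\mathrm{KL}(Q\|P)\le B$.

In block $j$, use the policy that draws each action from its conditional law under $Q$, given the history within the block. Let $P_j$ be the law of the trajectory segment that it generates from the prescribed entry state, including the exit state if $j<J$. Let $Q_j$ be the law of that segment under $Q$.

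In the chain rule for $\mathrm{KL}(Q_j\|P_j)$, the action terms vanish. Each transition term compares the law of the next state under $Q$, given the history within the block, with the MDP's kernel. By convexity, conditioning on the whole history can only increase this term. The resulting terms all occur in the chain rule for $\mathrm{KL}(Q\|P)$. Thus $\sum_j\mathrm{KL}(Q_j\|P_j)\le B$.

Let $\kappa_j$ be the law of the content under $P_j$, and let $B_j=\mathrm{KL}(\nu_j\|\kappa_j)$. By data processing, $\sum_jB_j\le B$. Under $\nu_j$, the negative part of $\ln(\nu_j/\kappa_j)$ has mean at most $1/e$, so the positive part has mean at most $B_j+1/e$. By Markov's inequality, the set $\{\ln(\nu_j/\kappa_j)\le2B_j+1\}$ has $\nu_j$-mass at least $1/2$. Let $y_j$ be $\nu_j$ conditioned on this set. Then $y_j\le2\nu_j$ and $y_j\le2e^{2B_j+1}\kappa_j$.

Modify the policy in each free block as follows. With probability $1/2$, it instead picks a uniform zero-offset content and plays a block policy maximizing the probability of that content. The new content law satisfies $\kappa_j'\ge\kappa_j/2$, and $\kappa_j'(z)\ge\beta/(2U)$ for every non-rare $z$.

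Concatenate the block policies, using independent randomness. On the skeleton, the resulting COM is $\psi=H^{-1}\prod_j\kappa_j'$. Therefore
$$\lambda\le(2U/\beta)^d\prod_j4e^{2B_j+1}\cdot H\psi .$$
Finally, $(2U/\beta)^d=e^{O(dm\iota)}=e^{O(n\iota)}$. ∎

### A.4 Extrapolation

Let $\mathcal O$ be the circle $|\theta-\frac12|=\frac12$. Put $\tau=1/(e^4m)$ and $\mathcal O_0=\{\theta\in\mathcal O:|\theta|\le\tau\}$. Let $\mathsf P$ be the harmonic measure on $\mathcal O$ seen from $1-\eta$. Write $u=|1-\theta|$.

We use two classical facts [15, Chapter 17]. A bounded analytic function in a disc is the Poisson integral of its boundary values. For every real integrable $\varphi$ on the circle that is bounded above, there is a bounded analytic $\Phi$ with boundary modulus $e^\varphi$ almost everywhere, such that $\ln|\Phi|$ is the Poisson integral of $\varphi$.

**Lemma A.3.** There are a number $\zeta$ with $1-O(\eta\ln(1/\eta))\le\zeta\le1-\eta$ and complex measures $\mathsf Q_g$ on $\mathcal O$, for $g\ge0$, such that
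$$\int F\,\mathrm d\mathsf Q_g=\zeta^gF(1-\eta)\quad\text{for every polynomial }F.$$
Moreover, $|\mathsf Q_g|\le e^d\,\mathsf P$ on $\mathcal O_0$, and $|\mathsf Q_g|\le\frac\delta2(1-u)^g\,\mathsf P$ outside $\mathcal O_0$.

*Proof.* Parametrize $\theta=(1+e^{it})/2$ with $|t|\le\pi$. Then $u=|\sin(t/2)|$, $|\theta|=\cos(t/2)$, and $\mathsf P$ has density
$$\frac{\eta(1-\eta)}{2\pi\,(\eta^2+(1-2\eta)u^2)}\ge\frac\eta{2\pi}.$$
The arc $\mathcal O_0$ has parameter length at least $4\tau$, so $\alpha:=\mathsf P(\mathcal O_0)\ge\eta\tau/2$. Hence $d\alpha\ge c_2\iota/(2e^4c_1)$, and $e^{-d\alpha}\le\delta/2$ for large $c_2$.

Set $\zeta=\exp\int\ln(1-u)\,\mathrm d\mathsf P$. By Jensen's inequality,
$$\zeta\le1-\int u\,\mathrm d\mathsf P\le1-\Big|\int(1-\theta)\,\mathrm d\mathsf P\Big|=1-\eta .$$
For the lower bound, split the integral at $u=1/2$. The part with $u\le1/2$ contributes $O\big(\int_0^{\pi}\frac{\eta t}{\eta^2+t^2}\,\mathrm dt\big)=O(\eta\ln(1/\eta))$ to $-\ln\zeta$. On the other part the density is $O(\eta)$ and $\ln(1-u)$ is integrable, so it contributes $O(\eta)$.

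Take $\Phi_g$ as above for $\varphi=g\ln(1-u)+d\cdot(\mathbf 1_{\mathcal O_0}-\alpha)$. Then $|\Phi_g(1-\eta)|=\zeta^g$. Multiply $\Phi_g$ by a constant of modulus one to make this value positive. The measure $\mathsf Q_g=\Phi_g\mathsf P$ has the stated properties. ∎

### A.5 The estimator

Fix $\mu\in\Delta$. The pairs $(\psi,\Gamma)$ satisfying (a) and (b) for all $x$ and $f$ form a compact convex set. Condition (c) is affine in $\Gamma$, and it suffices to check it for the finitely many pairs $(x,f)$ with $f\in\{0,2\}^\Omega$.

By the minimax theorem, we may therefore fix a distribution on $(x,f)$ and seek a pair that satisfies (a) and (b) always, and (c) on average. Let $\xi$ be the law of $x$.

**Construction.** Take a realization of the partition in Lemma A.1. Call a cell *large* if $\nu(C)\ge q$. For a large cell, $\nu^C\le\mu/q$. Lemma A.2 therefore applies with $B=O(n\iota)$, and gives $y_j^C$ and $\psi^C$. Let $\psi$ be the average of $\psi^C$ over the at most $1/q$ large cells, or $\mu$ if there are none.

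Call $\omega$ *good* if it lies in a large cell $C$ and none of its free blocks has a rare content. Let $\mathcal F$ be its set of free blocks. For $T\subseteq\mathcal F$, let $\lambda_{\omega,T}$ be the product distribution that draws block $j$ from $y_j^C$ when $j\in\mathcal F\setminus T$, and copies $\omega_j$ otherwise. Define
$$\Gamma(\omega,\cdot)=\operatorname{Re}\int_{\mathcal O_0}\ \sum_{T\subseteq\mathcal F,\ |T|\le d}\theta^{|T|}(1-\theta)^{|\mathcal F|-|T|}\,\lambda_{\omega,T}\ \mathrm d\mathsf Q_{g(\omega)}(\theta).$$
All other rows of $\Gamma$ are zero.

**Property (a).** Each $\lambda_{\omega,T}$ is supported on the skeleton of $\omega$ and is at most $e^{O(n\iota)}H\psi/q$. The absolute values of the coefficients sum to at most $e^d(1+\tau)^n\le e^{2d}$. This gives (a) with $M=H^2e^{O(n\iota)}$.

**The hybrid polynomial.** Fix any table $x$. For good $\omega$, put $v_j=\varrho_x(\omega_j)\in\{0,1\}$ and $w_j=\langle y_j^C,\varrho_x\rangle\in[0,1]$, and let
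$$F_\omega(\theta)=\sum_{T\subseteq\mathcal F}\theta^{|T|}(1-\theta)^{|\mathcal F|-|T|}\langle\lambda_{\omega,T},\varrho_x\rangle=\prod_{j\notin\mathcal F}v_j\prod_{j\in\mathcal F}\big(\theta v_j+(1-\theta)w_j\big).$$
Put $F_\omega=0$ for all other records, and define $\tilde\varrho(\omega)=\zeta^{g(\omega)}F_\omega(1-\eta)\ge0$.

For $u\in[0,1]$, *repair* $x$ by setting it to zero on each block independently with probability $u$. Let $r_u$ be the expectation of $\varrho$ for the repaired table. By (1), $\langle\mu',r_u\rangle=1$ for all $\mu'\in\Delta$. For $\theta$ on or inside $\mathcal O$, and $u=|1-\theta|$, we claim
$$(1-u)^{g(\omega)}\,|F_\omega(\theta)|\le r_u(\omega). \tag{3}$$
Both sides factor over the blocks, and there are four cases.

- A free block with $v_j=1$ contributes $1$ on the right and $|w_j+(1-w_j)\theta|\le1$ on the left.
- A free block with $v_j=0$ contributes $u$ on the right and $uw_j$ on the left.
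- A block with a surprise contributes $(1-u)v_j$ on the right and at most this on the left.
- A last block without a surprise contributes $u+(1-u)v_j$ on the right and $v_j$ on the left.

On $\mathcal O_0$, the terms of $F_\omega$ with $|T|>d$ have total modulus at most
$$\sum_{i>d}\binom ni\tau^i\le\sum_{i>d}(en\tau/i)^i\le e^{-3d}.$$
Apply Lemma A.3, using this bound on $\mathcal O_0$ and (3) outside it. For every $\mu'\in\Delta$ we obtain
$$\langle\mu',|\Gamma\varrho_x-\tilde\varrho|\rangle\le Ze^{-2d}+\frac\delta2\int\langle\mu',r_u\rangle\,\mathrm d\mathsf P\le\delta . \tag{4}$$
The last step uses $Z\le e(S\Lambda)^G$ and $d\ge c_2G\iota^2$.

**Property (b).** Since $\zeta\le1-\eta$, inequality (3) gives $\tilde\varrho\le r_\eta$. Also $r_\eta\ge(1-\eta g)\varrho_x$, because a feasible record stays feasible unless one of its blocks with a surprise is repaired. The probability distributions $\mu'r_\eta$ and $\mu'\varrho_x$ are therefore within total variation distance $\eta\langle\mu',g\varrho_x\rangle$. With (4),
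$$\langle\mu',f\cdot(\Gamma\varrho_x-\varrho_x)\rangle\le2\delta+2\eta\langle\mu',g\varrho_x\rangle,$$
which implies (b).

**Property (c).** Since $y_j^C\le2\nu_j^C$, we have $\sum_{j\in\mathcal F}(1-w_j)\le2R$. If $\omega$ is good and $\varrho_x(\omega)=1$, then
$$\tilde\varrho(\omega)=\zeta^g\prod_{j\in\mathcal F}\big(1-\eta(1-w_j)\big)\ge1-(1-\zeta)g-2\eta R .$$
By (2) and Lemma A.1, the record fails to be good with probability at most $2\delta$. Average over $(x,f)$ and the partition. Using (4), $\tilde\varrho\ge0$ and Lemma A.1, we get
$$\mathbb E\langle\mu,f\cdot(\varrho_x-\Gamma\varrho_x)\rangle\le6\delta+\big(2(1-\zeta)+8\eta m\iota\big)\,\mathbb E[1+g].$$
Here $6\delta=1/(2G)$. Since $\ln(Gm\iota)=O(\iota)$, the coefficient of $\mathbb E[1+g]$ is also at most $1/(2G)$ for large $c_1$. Thus some realization of the partition satisfies (c) on average over $(x,f)$. ∎

## B Proof of Theorem 4.1

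### B.1 Known stationary transitions

Let $\mu^*$ be the COM of $\pi$ together with its best predictor. Write $V_k(\mu)$ for the expected loss of a mixture of policies with COM $\mu$, and let $N_k(\mu)=\mathbb E\langle\mu,g\varrho_{x^k}\rangle$. Then $\sum_kN_k(\mu^*)\le KD(\pi)$.

A record is cut with probability at most $N_k(\mu)/G$. Hence
$$\frac{V_k(\mu)}H+\frac{N_k(\mu)}G\le\mathbb E\langle\mu,f_k\varrho_{x^k}\rangle\le\frac{V_k(\mu)}H+\frac{2N_k(\mu)}G. \tag{5}$$

By (a), $f_k(\omega)=f_k(\omega')$ whenever $\Gamma(\omega,\omega')\ne0$. Given the past and $x^k$, the mean of $\hat L^k$ is therefore $f_k\cdot\Gamma\varrho_{x^k}$. Apply (c) and the left side of (5) to $\mu^k$, so that $N_k(\mu^k)$ cancels. Apply (b) and the right side of (5) to $\mu^*$. With $\mathbb E_k$ denoting expectation given the past, this yields
$$\frac{V_k(\mu^k)-V_k^\pi}H\le\mathbb E_k\langle\mu^k-\mu^*,\hat L^k\rangle+\frac{2+3N_k(\mu^*)}G. \tag{6}$$

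Follow-the-regularized-leader with negative entropy, on a convex subset of the simplex, has regret at most $\gamma^{-1}\ln|\Omega|+\gamma\sum_k\|\hat L^k\|_\infty^2$ [16]. Apply this to $\Delta/Z$. Over any run of at most $K$ episodes,
$$\sum_k\langle\mu^k-\mu^*,\hat L^k\rangle\le4ZGM\sqrt{K\ln|\Omega|}. \tag{7}$$
Exploration adds at most $H/G$ to the expected loss of each episode.

### B.2 Unknown stationary transitions

Add an absorbing state $\top$ with zero loss. This changes only the constants above. Let $n_0=\lceil S(13HSAZG^2M)^2\rceil$. A triple $(h,s,a)$ with $h\in[H-1]\setminus\mathbf\Lambda$ and $s\ne\top$ becomes *known* after $n_0$ visits.

The model $\hat p$ uses the empirical law of the first $n_0$ successors at known triples, and sends unknown triples to $\top$. We run Algorithm 1 with $\hat p$, and restart it after any episode in which the known set changes. There are at most $HSA+1$ runs.

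When a trajectory meets an unknown triple, we show the algorithm $\top$ for the rest of the episode and act arbitrarily. The algorithm thus interacts with the *truncated MDP*, which has the true kernel at known triples and sends unknown ones to $\top$.

Let the benchmark predict $\top$ at $\top$. Truncation then increases neither its loss nor its surprises. The learner's real loss exceeds its truncated loss in at most $HSAn_0$ episodes, by at most $H$ in each.

Let $e_k$ be the sum of the total variation errors of the known rows at the start of episode $k$. Drawing $n_0$ successors for every triple in advance shows that $\mathbb E e_k\le HSA\sqrt{S/n_0}$. For any policy and table, the trajectory laws under $\hat p$ and in the truncated MDP are within total variation distance $e_k$.

Inequality (6) holds in the model $\hat p$, with $\mu^*$ computed in that model. Its terms are expectations of variables in $[0,1]$, except for the inner product, whose modulus is at most $4ZGM$. So (6) holds in the truncated MDP with an extra term $13ZGMe_k$. The expectation of this term is at most $1/G$.

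Sum over the episodes, apply (7) to each run, and add the costs of exploration and truncation:
$$\mathcal R_K(\pi)\le\frac{4+3D(\pi)}G\,HK+4H(HSA+1)ZGM\sqrt{K\ln|\Omega|}+H^2SAn_0 .$$
Since $G\ge4/\epsilon$, the bounds on $Z$, $M$ and $|\Omega|$ give the theorem. ∎

## C Proof of Theorem 5.1

Draw $a^*$ uniformly from the $A^t$ action sequences of length $t$, and let the benchmark play $a^*$. Put $K_1=\lfloor A^t/2\rfloor$, and note that $D\le t\le D/(9\epsilon)$. In both instances the state is frozen after the transition at step $t$, and all losses in the first $\Lambda$ steps are zero.

We will show that the learner's observations have a law that does not depend on $a^*$ until it first tries $a^*$. It therefore tries $a^*$ within $K_1$ episodes with probability at most $K_1/A^t\le1/2$. Each bound below holds on average over the random instance, and hence for some fixed instance.

**General adversaries.** Let $K=\lceil K_1t/D\rceil\le2K_1t/D$, and use the states $\{0,1\}$. Each of the first $K_1$ episodes is built as follows.

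- Let $z_1$ be the initial state, and draw fresh uniform bits $z_2,\dots,z_{t+1}$.
- At step $h\le t$, move to $z_{h+1}$ if $(s_h,a_h)=(z_h,a_h^*)$, and to $1-z_{h+1}$ otherwise.
- After step $\Lambda$, the loss is $\mathbf 1\{s\ne z_{t+1}\}$.

In the remaining episodes the state never changes and all losses are zero. Predicting an unchanged state shows that the benchmark has $D(\pi)\le K_1t/K\le D$.

In the first $K_1$ episodes, $s_2,\dots,s_{t+1}$ are independent uniform bits whatever the learner does. The losses after step $\Lambda$ all equal $1$ unless it plays $a^*$. Hence the regret is at least
$$\frac{K_1(H-\Lambda)}2\ge\frac{HKD}{8t}>\epsilon HK .$$

**Dropping adversaries.** Let $D=1$ and $K=K_1$, and use one live state besides $\bot$. The learner's choice in an episode amounts to an intended action sequence. Each episode is built as follows.

- Draw a uniform type $i\in\{0,\dots,t\}$.
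- At step $h\le t$, drop action $a$ if $h=i$ and $a=a_h^*$, or if $h>i$ and $a\ne a_h^*$.
- After step $\Lambda$, the loss is $0$ if $i=0$ and the state is live, and $1$ otherwise.

A sequence survives the first $h$ steps under all types $i>h$ and under exactly one other type. That type is the last index up to $h$ at which the sequence differs from $a^*$, or $0$ if there is none. So the drop time has the same law for every sequence.

Only $a^*$ survives type $0$, so every other sequence sees loss $1$ after step $\Lambda$. Hence the regret is at least
$$\frac K2\cdot\frac{H-\Lambda}{t+1}\ge\frac{HK}{8t}>\epsilon HK .$$

In both cases the guarantee fails at some $K\ge K_1$, so the episode complexity is at least $K_1+1\ge A^t/2$. ∎
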